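\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lema}{Lemma}
\newcommand{\E}{{\mathbf E}}
\newcommand{\PM}{{\mathbf P}}
\newcommand{\1}{{\mathbf 1}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{Weak and strong moments of truncated variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60G17, 60G15, 60G51, 60E15}
\keywords{truncated variation, chaining, weak moments, heavy tails, independent increments, Gaussian processes}

\begin{abstract}
We compare the $k$-th moment, $k\ge1$, of the truncated variation of a real c\`adl\`ag process with the weak moment, in which the supremum over partitions stands outside the norm. Suppose that a weak moment of higher order and a three-point quantity of Chentsov type grow at most polynomially as the truncation level tends to zero. We prove that a power bound on the weak moment then passes to the strong moment, up to a logarithm whose exponent is optimal. This strengthens the moment theorem of Bednorz and \L ochowski and allows jumps. For processes with independent increments and for centred Gaussian processes we need no growth assumption, and we obtain two-sided estimates up to universal factors in the value and in the truncation level.
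\end{abstract}

\maketitle

\section{Introduction}

Consider a real process $X(t)$, $t\in[0,1]$, whose paths are c\`adl\`ag. By a partition we mean any finite set $\Pi=\{t_0<\dots<t_d\}\subset[0,1]$. For $c\ge0$ and $T\subset[0,1]$ put
\[
S^c(X,\Pi)=\sum_{i=1}^d\big(|X(t_i)-X(t_{i-1})|-c\big)_+,\qquad
TV^c(X,T)=\sup_{\Pi\subset T}S^c(X,\Pi).
\]
The truncated variation $TV^c(X)=TV^c(X,[0,1])$ is finite for $c>0$. It is the least total variation of a function uniformly within $c/2$ of the path (see \cite{BL15}), and for a continuous semimartingale $c\,TV^c(X)$ tends to the quadratic variation as $c\downarrow0$ \cite{LM}.

Bednorz and \L ochowski \cite{BL15} used chaining to bound the tails of $TV^c(X)$ when the increments are exponentially integrable. They also treated diffusions and exponential moments for L\'evy processes, and they returned to fractional Brownian motion in \cite{BL25}. For L\'evy processes, first moments were estimated from both sides by Bednorz, \L ochowski and Martynek \cite{BLM}. Our starting point is the main theorem of \cite{BL16}. It asserts that
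\begin{equation}\label{old}
\|TV^c(X)\|_k\le Kk^{p/q}c^{1-1/q}
\end{equation}
if $\|X(t)-X(s)\|_k\le C_1k^p|t-s|^q$ and the increments satisfy a further tail condition, recalled in Section \ref{s2}. These assumptions concern one increment at a time. They force continuity of the paths, and they do not distinguish independent increments from strongly dependent ones. For a given process the bound may therefore be far too large.

We look for estimates which are accurate for the process at hand. To this end we compare $\|TV^c(X)\|_k$ with the \emph{weak moment}
\[
w_k(c)=\sup_\Pi\|S^c(X,\Pi)\|_k ,
\]
where $\Pi$ runs over nonrandom partitions. Clearly $w_k(c)\le\|TV^c(X)\|_k$.

Theorem \ref{main} shows that a power bound on $w_k$ passes to $\|TV^c(X)\|_k$. It needs a crude a priori estimate, which allows jumps and whose size enters only through a logarithm. Under the assumptions of \cite{BL16} (with one exponent corrected) it replaces $k^{p/q}$ in \eqref{old} by a quantity which is never of larger order and which, for each process, is within a factor $K\log^{1/q}(ek)$ of the best constant. Theorem \ref{sharp} shows that this factor cannot be reduced.

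For two classes we remove both the logarithm and the growth assumptions, at the cost of changing $c$ by a constant factor. If the increments are independent, with arbitrary laws, weak and strong moments are comparable (Theorem \ref{indep}). For centred Gaussian processes, and for series of independent centred variables with regularly growing moments, they are comparable after adding a term built from expected oscillations (Theorem \ref{reg}). The constants in these two theorems do not depend on $k$.

Throughout, $k\ge1$ is real and all processes are real and c\`adl\`ag. The letter $L$ denotes universal constants and $K$ denotes constants depending on the indicated parameters. Both may change from line to line.

\section{The control by weak moments}\label{s2}

Following Chentsov \cite{Ch}, for $s\le u\le t$ we consider
\[
\mu(s,u,t)=\min\{|X(u)-X(s)|,\,|X(t)-X(u)|\}.
\]
Define
\[
\chi_k(c)=\sup\sum_{i=1}^d\big\|(\mu(t_{i-1},u_i,t_i)-c)_+\big\|_k ,
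\]
with the supremum over all partitions and all points $u_i\in[t_{i-1},t_i]$.

Fix $k\ge1$ and $c>0$. Our first assumption is that for some $A,\beta>0$
\begin{equation}\label{A}
w_k(xc)\le Ax^{-\beta},\qquad 0<x\le1 .
\end{equation}
This is necessary for the same bound on strong moments. The second assumption is that for some $B,\gamma>0$, $\kappa>1$ and $j\in[1,k]$
\begin{equation}\label{B}
w_{\kappa k}(xc)+\chi_{\kappa j}(xc)\le Bx^{-\gamma},\qquad 0<x\le 1 .
\end{equation}
Jumps are not excluded. For independent increments the inequality $\min(a,b)^2\le ab$ gives $\chi_2\le w_1/2$. So the Poisson process, for instance, satisfies both assumptions with $j=1$, $\kappa=2$ and any $k$.

Let us check that the setting of \cite{BL16} is covered. There $0<q<1$, $p>0$, and in addition to the bound on $\|X(t)-X(s)\|_k$ one requires, with $v=C_2k^p|t-s|^q$, that
\begin{equation}\label{BL1}
\big\|(|X(t)-X(s)|-xv)_+\big\|_k\le vf(x),\qquad x\ge1 .
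\end{equation}
Here $f$ is positive and decreasing, and for some integer $r\ge2^{1/q}$
\begin{equation}\label{BL2}
\sum_{l\ge0}r^{l(1-q)}f\big((r^q/2)^l\big)<\infty .
\end{equation}
In \cite{BL16} the last exponent is printed as $l/p$ instead of $l$. For $p\ge1$ the printed condition implies \eqref{BL2}. For $p<1$ it does not suffice for \eqref{old}, as we show at the end of this section.

Condition \eqref{BL2} forces $r^q>2$ and $f(x)\le Cx^{-\alpha}$ for $x\ge1$, where $C\ge1$ and
\[
\alpha=\frac{(1-q)\log r}{\log(r^q/2)}>\frac1q-1 .
\]
By \eqref{BL1} and Markov's inequality, $\PM(|X(t)-X(s)|>2Cvx)\le x^{-(1+\alpha)k}$ for $x\ge1$. Fix $\kappa\in(1,q(1+\alpha))$. Integrating the tail gives
\begin{equation}\label{K}
\|X(t)-X(s)\|_{\kappa k/q}\le\sigma|t-s|^q,\qquad s,t\in[0,1],
\end{equation}
with $\sigma=Kk^p$, where $\kappa$ and $K$ depend only on $q,r,f,C_2$. Next,
\begin{equation}\label{pow}
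(y-x)_+\le x^{1-1/q}y^{1/q},\qquad x>0,\ y\ge0 .
\end{equation}
Hence \eqref{K} and the triangle inequality imply
\begin{equation}\label{K2}
\max\{w_{\kappa k}(x),\chi_{\kappa k}(x)\}\le\sigma^{1/q}x^{1-1/q},\qquad x>0 .
\end{equation}
So \eqref{A} and \eqref{B} hold with $j=k$ and $\beta=\gamma=1/q-1$.

\begin{theo}\label{main}
Under the assumptions \eqref{A} and \eqref{B},
\[
\|TV^c(X)\|_k\le KA\,\log^{1+\beta}\Big(e+\frac BA\Big),
\]
where $K$ depends only on $\beta,\gamma,\kappa$ and $k/j$.
\end{theo}

\begin{proof}
Dividing $X,A,B$ by $c$, we may assume that $c=1$. Let $D_n=\{i2^{-n}:0\le i\le2^n\}$, and let $\mathcal D_n$ be the family of the $2^n$ closed intervals between consecutive points of $D_n$. By right continuity $TV^c(X,D_n)\uparrow TV^c(X)$. Here and in the later proofs it is therefore enough to bound $\|TV^c(X,T)\|_k$ for a fixed finite set $T$.

We first choose a new time scale. Call $\omega(s,t)\in[0,\infty)$, $0\le s\le t\le1$, \emph{superadditive} if $\omega(s,u)+\omega(u,t)\le\omega(s,t)$ for $s\le u\le t$. Changing time by such a function is a standard tool for $p$-variation \cite{FV}. The version below needs no continuity of $\omega$.

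\begin{lema}\label{clock}
Let $\omega$ be superadditive with $\omega(0,1)\le W$, where $W>0$, and let $T$ be finite. There is a nondecreasing map $\tau:[0,1]\to T$ such that $\tau(D_N)=T$ for all large $N$, and for every interval $[a,b]$ on which $\tau$ takes at least three values
\[
\omega(\tau(a),\tau(b))\le3W(b-a).
\]
\end{lema}

\begin{proof}
Write $T=\{s_0<\dots<s_d\}$ and $F_i=\omega(s_0,s_i)$, with $F_{-1}=0$ and $F_{d+1}=F_d$. The numbers $\lambda_i=F_{i+1}-F_{i-1}+W/(d+1)$, $0\le i\le d$, are positive, and their sum is $2F_d+W\le3W$. Split $[0,1]$ into consecutive intervals with lengths proportional to $\lambda_i$, and let $\tau=s_i$ on the $i$-th one. If $\tau(a)=s_i$ and $\tau(b)=s_l$ with $l\ge i+2$, then
\[
3W(b-a)\ge\sum_{i<m<l}\lambda_m\ge F_l+F_{l-1}-F_{i+1}-F_i\ge F_l-F_i\ge\omega(s_i,s_l).\qedhere
\]
\end{proof}

We also need two pathwise inequalities.

\begin{lema}\label{path}
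Let $h$ be a real function on a finite set $T$ and let $c,x\ge0$.

\noindent{\rm(a)} If $\min T=a_0\le\dots\le a_r=\max T$ are points of $T$ and $r\ge1$, then
\[
TV^c(h,T)\le\sum_{i=1}^rTV^c(h,T\cap[a_{i-1},a_i])+(r-1)c .
\]
{\rm(b)} If $\rho:T\to T'\subset T$ is nondecreasing, then
\[
TV^{c+2x}(h,T)\le TV^c(h,T')+2\sum_{t\in T}\big(|h(t)-h(\rho(t))|-x\big)_+ .
\]
\end{lema}

\begin{proof}
Since $(|y+z|-c)_+\le(|y|-c)_++(|z|-c)_++c$, adding a point to a partition lowers $S^c$ by at most $c$. Adding $a_1,\dots,a_{r-1}$ gives (a). For (b), denote the last summand by $\varepsilon(t)$. Then
\[
(|h(t)-h(s)|-c-2x)_+\le(|h(\rho(t))-h(\rho(s))|-c)_++\varepsilon(s)+\varepsilon(t),
\]
and each point of a partition occurs in at most two increments.
\end{proof}

Let $\chi(x;s,t)$ be defined as $\chi_{\kappa j}(x)$, but with partitions contained in $[s,t]$. This function is superadditive, and so is
\[
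\omega(s,t)=\sum_{i\ge1}2^{-i(\gamma+1)}\chi(2^{-i};s,t).
\]
By \eqref{B}, $\omega(0,1)\le B$. Take $\tau$ from Lemma \ref{clock} and put $\tilde X=X\circ\tau$. Then $TV^1(X,T)=TV^1(\tilde X,D_N)$ for large $N$, and $S^x(\tilde X,D_n)=S^x(X,\tau(D_n))$. For $I=[a,b]\in\mathcal D_n$ and $0<x\le1$ define
\[
\mu_I=\mu\big(\tau(a),\tau(\tfrac{a+b}2),\tau(b)\big),\qquad
Y_n(x)=\sum_{I\in\mathcal D_n}(\mu_I-x)_+ .
\]
As in the classical maximal inequality \cite[Section 10]{Bi}, send the midpoint of each $I\in\mathcal D_n$ to the endpoint at which the value of $\tilde X$ is closer, and keep $D_n$ fixed. This map from $D_{n+1}$ to $D_n$ is nondecreasing. Lemma \ref{path}(b) gives, for all $y\ge0$,
\begin{equation}\label{step}
TV^{y+2x}(\tilde X,D_{n+1})\le TV^y(\tilde X,D_n)+2Y_n(x).
\end{equation}

We estimate $Y_n(x)$ in two ways. First, $Y_n(x)\le S^x(\tilde X,D_{n+1})$ and $\tau$ is nonrandom, so
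\begin{equation}\label{Y1}
\|Y_n(x)\|_k\le Ax^{-\beta},\qquad\|Y_n(x)\|_{\kappa k}\le Bx^{-\gamma}.
\end{equation}
Second, choose $i\ge1$ with $x/4<2^{-i}\le x/2$. If $\tau$ takes at most two values on $I$, then $\mu_I=0$. Otherwise Lemma \ref{clock} yields
\[
\|(\mu_I-x/2)_+\|_{\kappa j}\le\chi(2^{-i};\tau(a),\tau(b))\le(4/x)^{\gamma+1}\,3B2^{-n}.
\]
We have $(\mu_I-x)_+\le(2/x)^{\kappa-1}(\mu_I-x/2)_+^\kappa$. Summing over $I\in\mathcal D_n$ gives
\[
\|Y_n(x)\|_j\le KBx^{-\gamma'}(B2^{-n})^{\kappa-1},\qquad\gamma'=\kappa(\gamma+2)-1\ge\gamma .
\]
The number $\theta=(\kappa-1)/(\kappa k/j-1)\in(0,1]$ satisfies $1/k=\theta/j+(1-\theta)/(\kappa k)$. By H\"older's inequality and the second bound in \eqref{Y1},
\begin{equation}\label{Y2}
\|Y_n(x)\|_k\le KBx^{-\gamma'}(B2^{-n})^{\delta},\qquad\delta=\theta(\kappa-1)>0 .
\end{equation}

We use \eqref{Y1} on logarithmically many levels and \eqref{Y2} on the rest, in the manner of the Brezis--Gallouet inequality \cite{BG}. Define integers $n_0\ge0$ and $R\ge1$ by
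\[
2^{n_0}\le1+A<2^{n_0+1},\qquad R=\big\lceil(1+1/\delta)\log_2(2+B/A)\big\rceil .
\]
Put $x_n=1/(8R)$ for $n_0\le n<n_0+R$, and $x_{n_0+R+i}=1/(16(i+1)^2)$ for $i\ge0$. Then $\sum x_n\le1/4$. Take $N>n_0$ large. Iterating \eqref{step} and applying Lemma \ref{path}(a) to $D_{n_0}$, we get
\begin{align*}
TV^1(\tilde X,D_N)&\le TV^{1/2}(\tilde X,D_{n_0})+2\sum_{n\ge n_0}Y_n(x_n)\\
&\le S^{1/2}(\tilde X,D_{n_0})+\frac A2+2\sum_{n\ge n_0}Y_n(x_n).
\end{align*}
The first term has $L^k$ norm at most $2^\beta A$. By \eqref{Y1}, the norms of the first $R$ variables $Y_n(x_n)$ add up to at most $8^\beta AR^{1+\beta}$. Since $2^{-n_0}\le2/A$, by \eqref{Y2} the remaining norms add up to at most
\[
KA\,(B/A)^{1+\delta}2^{-\delta R}\sum_{i\ge0}(i+1)^{2\gamma'}2^{-\delta i}\le KA .
\]
Thus $\|TV^1(X,T)\|_k\le KAR^{1+\beta}$, as required.
\end{proof}

In the setting of \cite{BL16} we obtain a two-sided form of \eqref{old}.

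\begin{coro}\label{cor1}
Let $X$ be nonconstant and satisfy \eqref{K} with $0<q<1$ and $\kappa>1$. For $c>0$ put $a=\sup_{0<x\le c}x^{1/q-1}w_k(x)$. Then
\[
a\le\sup_{0<x\le c}x^{1/q-1}\|TV^x(X)\|_k\le Ka\log^{1/q}\Big(e+\frac{\sigma^{1/q}}a\Big)\le K'\sigma^{1/q},
\]
where $K,K'$ depend only on $q$ and $\kappa$. In particular, under \eqref{BL1} and \eqref{BL2} the bound \eqref{old} holds, and so does
\[
\|TV^c(X)\|_k\le K\max(a,1)\log^{1/q}(ek)\,c^{1-1/q},
\]
with $K$ depending only on $p,q,r,f,C_2$.
\end{coro}

\begin{proof}
By \eqref{K2}, $a\le\sigma^{1/q}$. Apply Theorem \ref{main} at each level $x\le c$, with $j=k$, $\beta=\gamma=1/q-1$, $A=ax^{1-1/q}$ and $B=2\sigma^{1/q}x^{1-1/q}$. For the last claim use $\max(a,1)$ in place of $a$ and recall that $\sigma=Kk^p$.
\end{proof}

The factor $\log^{1/q}(ek)$ announced in the introduction thus refers to the normalisation $\max(a,1)$: for $a<1$ the logarithm also involves $1/a$. The number $a$ can be much smaller than $k^{p/q}$. For Brownian motion $k^{p/q}=k$, whereas Gaussian concentration gives $w_k(x)\le1/x+L\sqrt k$, so that $a\le L$ for $c\le k^{-1/2}$.

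Condition \eqref{K} involves more than $k/q$ moments. Taking $j=1$ instead, we get a necessary and sufficient condition under a local assumption which does not depend on $k$.

\begin{coro}\label{cor2}
Let $0<q<1$, $m>1/q$ and $k_0>1$. Suppose that $\|\mu(s,u,t)\|_m\le\sigma(t-s)^q$ for all $s\le u\le t$. Then $\sup_{0<c\le1}c^{1/q-1}\|TV^c(X)\|_k$ is finite for all $k\in[1,k_0)$ if and only if $\sup_{0<c\le1}c^{1/q-1}w_k(c)$ is finite for all $k\in[1,k_0)$.
\end{coro}

\begin{proof}
Only sufficiency needs proof. Choose $\kappa\in(1,mq]$ with $\kappa k<k_0$. By \eqref{pow}, $\chi_\kappa(x)\le\sigma^{1/q}x^{1-1/q}$. So Theorem \ref{main} applies for every $c\le1$ with $j=1$, $\beta=\gamma=1/q-1$ and $A=B=Cc^{1-1/q}$, where $C$ does not depend on $c$.
\end{proof}

We now show that the logarithm is needed.

\begin{theo}\label{sharp}
Let $0<q<1$, $k\ge1$ and $R\ge1$. There is a process such that
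\[
|X(t)-X(s)|\le q^{-1}(3e^R)^q|t-s|^q,\qquad w_k(x)\le Kx^{1-1/q}
\]
for all $s,t\in[0,1]$ and $x>0$, while $TV^c(X)\ge(R/2)^{1/q}c^{1-1/q}$ a.s.\ for some nonrandom $c>0$. Here $K$ depends only on $q$.
\end{theo}

\begin{proof}
Let $g(t)=\min\{R,\log_+(1/|t|)\}$. Let $U_1,\dots,U_M$ be independent, with $U_i$ uniform on $[3i-2,3i-1]$. Then $g_i=g(\cdot-U_i)$ vanishes outside $(3i-3,3i)$. Put
\[
X(t)=M^{-q}\sum_{i=1}^Mg_i(3Mt)=M^{-q}g\big(\min_i|3Mt-U_i|\big).
\]
The H\"older bound follows from
\[
|g(t)-g(s)|\le\log(1+e^R|t-s|)\le q^{-1}(e^R|t-s|)^q .
\]
The path goes from $0$ to $M^{-q}R$ and back $M$ times. For $c=M^{-q}R/2$ this gives $TV^c(X)\ge2Mc=2(R/2)^{1/q}c^{1-1/q}$.

Given a partition $\Pi$, let $V_i=\sum_l|g_i(3Mt_l)-g_i(3Mt_{l-1})|^{1/q}$. The functions $g_i$ are nonnegative and no two of them are positive at the same point. So \eqref{pow} gives
\[
S^x(X,\Pi)\le x^{1-1/q}M^{-1}\sum_{i=1}^MV_i .
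\]
Since $1/q>1$,
\[
\E|g_i(t)-g_i(s)|^{1/q}\le\int_{\mathbb R}\Big|\log\Big|1+\frac{t-s}u\Big|\Big|^{1/q}du=K|t-s| .
\]
Moving each point $3Mt_l$ to the nearest point of $[3i-3,3i]$ does not change $V_i$, so $\E V_i\le3K$. The $V_i$ are independent and $0\le V_i\le(2R)^{1/q}$. By Hoeffding's inequality,
\[
\Big\|M^{-1}\sum_iV_i\Big\|_k\le3K+L(2R)^{1/q}\sqrt{k/M}.
\]
This bound does not depend on $\Pi$, and it remains to take $M$ large.
\end{proof}

For this process \eqref{A} and \eqref{B} hold with $\beta=\gamma=1/q-1$, $A=Kc^{1-1/q}$ and $B/A\le Ke^R$. Hence the exponent $1+\beta$ in Theorem \ref{main} cannot be lowered for any $\beta>0$. For large $k$ the choice $R=(p/q)\log k$ gives a process which satisfies the assumptions of \cite{BL16} with constants independent of $k$. So the factor $\log^{1/q}(ek)$ in Corollary \ref{cor1} is needed as well.

Nor can one take $\kappa=1$. Let $X(t)=\sin(\xi t)$, where $\PM(\xi>x)=1/x$ for $x\ge1$. Then $\E|X(t)-X(s)|^{1/q}\le\E\min(2,\xi|t-s|)^{1/q}\le K|t-s|$. Hence $w_1(x)+\chi_1(x)\le Kx^{1-1/q}$, but $\E\,TV^1(X)=\infty$ because $\E\xi=\infty$. The same process satisfies $\|X(t)-X(s)\|_1\le K|t-s|^q$ and \eqref{BL1} with $k=1$ and $f(x)=Kx^{1-1/q}$. For $p<1$ and large $r$ this $f$ passes the growth condition as printed in \cite{BL16}, which is why we use \eqref{BL2}.

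\section{The case of independent increments}\label{s3}

For $\eta\ge0$ write $\phi(\eta)=\log\|1+\eta\|_k$. Lata\l a \cite[Theorem 1]{La} proved that for independent nonnegative $\eta_i$ and $k\ge1$, the norm $\|\sum\eta_i\|_k$ is within universal factors of $\inf\{v>0:\sum\phi(\eta_i/v)\le1\}$. In particular there is a universal $L_0\ge1$ such that
\begin{equation}\label{lat}
\Big\|\sum\eta_i\Big\|_k\le\frac1{L_0}\quad\Longrightarrow\quad\sum\phi(\eta_i)\le1 .
\end{equation}
For a process with independent increments this formula expresses $w_k(c)$ through the laws of single increments. By the next theorem it does the same for $\|TV^c(X)\|_k$.

\begin{theo}\label{indep}
If $X$ has independent increments, then for all $k\ge1$ and $c>0$
\[
w_k(c)\le\|TV^c(X)\|_k\le L\,w_k(c/232).
\]
\end{theo}

\begin{proof}
We show that $\|TV^{232c}(X,T)\|_k\le Lw_k(c)$ for finite $T$. The cases $w_k(c)\in\{0,\infty\}$ are trivial, so after scaling $X$ and $c$ we assume $w_k(c)=1/L_0$. We divide $T$ into blocks by means of \eqref{lat}. Inside the blocks we use successive exit times, as in \cite{Ma,BLM}.

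Put $\eta_{s,t}=(|X(t)-X(s)|-c)_+$ and
\[
\omega(s,t)=\sup_{\Pi\subset[s,t]}\sum_i\phi(\eta_{t_{i-1},t_i}).
\]
This function is superadditive, and $\omega(0,1)\le1$ by \eqref{lat}. Let $T_1,\dots,T_n$ be the nonempty sets among $\{t\in T:lc\le\omega(0,t)<(l+1)c\}$, $l=0,1,\dots$. With $b=\min(c,1)$ we have $(n-1)c\le1$ and $nb\le2$. For $s\le t$ in one block $\|1+\eta_{s,t}\|_k\le e^b$. Hence $\E\eta_{s,t}\le2c$ and $\PM(|X(t)-X(s)|>5c)\le1/2$.

Fix a block with last point $t^*$. For $s$ in the block let $M_s$ be the maximum of $|X(t)-X(s)|$ over the points $t\ge s$ of the block, and let $Z_s=(M_s-6c)_+$. Ottaviani's inequality gives $\PM(Z_s>y)\le2\PM(\eta_{s,t^*}>y)$ for $y\ge0$. Therefore
\begin{equation}\label{ott}
\E\big[(1+Z_s)^k-1\big]\le2(e^{kb}-1).
\end{equation}
On the event $E_s=\{M_s>116c\}$ we have $Z_s>110b$, so
\[
\frac{1+Z_s}{1+Z_s/110}\ge\frac{1+110b}{1+b}\ge1+54b\ge e^{4b}.
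\]
Consequently, on $E_s$,
\begin{equation}\label{gain}
(1+Z_s)^k-1\ge(e^{4kb}-1)(1+Z_s/110)^k\ge4(e^{kb}-1)(1+Z_s/110)^k .
\end{equation}
On $E_s$ let $s^+$ be the first point of the block after $s$ at which $\zeta_s:=|X(s^+)-X(s)|>116c$. Then $\zeta_s\le M_s\le2Z_s$. Put $p_s=\E\,\1_{E_s}(1+\zeta_s/220)^k$. By \eqref{ott} and \eqref{gain},
\[
p_s\le\frac12,\qquad p_s-\PM(E_s)\le\min\Big\{\frac12,\,2(e^{kb}-1)\Big\}\le4kb .
\]

Going backwards from $t^*$, define $Q_s=\zeta_s+Q_{s^+}$ on $E_s$ and $Q_s=0$ otherwise. Let $H=\max_s\E(1+Q_s/220)^k$. It is finite, since the block is finite and the increments lie in $L^k$. The variable $Q_t$ depends only on increments after $t$, while $\zeta_s\1_{\{s^+=t\}}$ and the event $\{s^+=t\}$ depend only on increments in $[s,t]$. Using $1+y+z\le(1+y)(1+z)$ we get
\[
\E(1+Q_s/220)^k\le1-\PM(E_s)+p_sH\le1+4kb+\frac{H-1}2 .
\]
Thus $H\le1+8kb\le e^{8kb}$.

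Let $Q^{(l)}$ be the variable $Q_s$ for the first point $s$ of $T_l$. Map each $t\in T_l$ to the last of the times $s,s^+,(s^+)^+,\dots$ not exceeding $t$. Lemma \ref{path}(b) with $x=116c$ shows that $TV^{232c}(X,T_l)\le Q^{(l)}$. The $Q^{(l)}$ are independent, so
\[
\Big\|1+\sum_lQ^{(l)}/220\Big\|_k\le\prod_l\|1+Q^{(l)}/220\|_k\le e^{8nb}\le e^{16}.
\]
Let $\Pi$ consist of the endpoints of the blocks. Lemma \ref{path}(a), applied to the $n$ blocks and the $n-1$ gaps between them, gives
\[
TV^{232c}(X,T)\le\sum_lQ^{(l)}+S^c(X,\Pi)+464(n-1)c .
\]
The norm of the right side is at most $220e^{16}+465$, which is a universal multiple of $w_k(c)=1/L_0$.
\end{proof}

\section{The case of Gaussian processes and random series}\label{s4}

We call $X$ \emph{regular} with constant $\Lambda\ge1$ if for every $m\ge1$ and every finite family $\mathcal F$ of linear combinations of its increments
\begin{gather}
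\|Y\|_{2m}\le\Lambda\|Y\|_m<\infty\quad\text{for }Y\in\mathcal F,\label{R1}\\
\Big\|\max_{Y\in\mathcal F}|Y|\Big\|_m\le\Lambda\Big(\E\max_{Y\in\mathcal F}|Y|+\max_{Y\in\mathcal F}\|Y\|_m\Big).\label{R2}
\end{gather}
By Gaussian concentration every centred Gaussian process is regular with a universal $\Lambda$. More generally, let $X(t)=\sum a_i(t)\xi_i$ converge in $L^2$ for each $t$, where the $\xi_i$ are independent and centred and $\|\xi_i\|_{2m}\le\alpha\|\xi_i\|_m<\infty$ for $m\ge2$. Then $X$ is regular with $\Lambda$ depending only on $\alpha$. For finite sums, \eqref{R2} and the case $m\ge2$ of \eqref{R1} are due to Lata\l a and Strzelecka \cite[Theorem 1.1 and Lemma 4.1]{LS}. The rest follows from H\"older's inequality and a passage to the limit. This class contains series of symmetric Weibull variables with any exponent.

Write $\osc_X(I)=\sup_{s,t\in I}|X(t)-X(s)|$ and
\[
G(c)=\sup_\Pi\sum_i\big(\E\osc_X([t_{i-1},t_i])-c\big)_+ .
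\]
Let $\mathcal F_n$ be the set of all sums $\sum_{i=1}^n\pm(X(t_i)-X(s_i))$ with $s_1\le t_1\le s_2\le\dots\le t_n$. Put
\[
\ell_k(c)=\sup_{n\ge1}\sup_{Y\in\mathcal F_n}\|(|Y|-nc)_+\|_k,\qquad
\mathcal M_k(c)=G(c)+w_1(c)+\ell_k(c).
\]
Both $w_1(c)$ and $\ell_k(c)$ are at most $w_k(c)$.

\begin{theo}\label{reg}
If $X$ is regular with constant $\Lambda$, then for all $k\ge1$ and $c>0$
\[
\tfrac13\mathcal M_k(c)\le\|TV^c(X)\|_k\le K\mathcal M_k(c/K),
\]
where $K$ depends only on $\Lambda$.
\end{theo}

\begin{proof}
We have $\sum_i(\osc_X([t_{i-1},t_i])-c)_+\le TV^c(X)$. Jensen's inequality gives $G(c)\le\E\,TV^c(X)$, and the lower bound follows. The upper bound rests on two lemmas. The first holds for every process.

\begin{lema}\label{osc}
Let $c>0$ and $W=\sup_\Pi\sum_i\|(\osc_X([t_{i-1},t_i])-c)_+\|_{2k}$. Then $\|TV^{9c}(X)\|_k\le146\,W$.
\end{lema}

\begin{proof}
We may assume $0<W<\infty$. Fix a finite $T$. Apply Lemma \ref{clock} to the superadditive function obtained by restricting the supremum to $\Pi\subset[s,t]$, and put $\tilde X=X\circ\tau$. For $I\in\mathcal D_n$ let $\nu_I$ be the maximum of $\mu(\tau(s),\tau(u),\tau(t))$ over $s\le u\le t$ in $I$. It vanishes if $\tau$ takes at most two values on $I$, so in all cases $\|(\nu_I-c)_+\|_{2k}\le3W2^{-n}$. Since $y\1_{\{y>2c\}}\le2(y-c)_+^2/c$,
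\[
\|\nu_I\1_{\{\nu_I>2c\}}\|_k\le18W^24^{-n}/c .
\]
Choose $n_0$ with $2^{n_0}\le1+W/c<2^{n_0+1}$, and $N>n_0$ with $\tau(D_N)=T$. Starting from $\mathcal D_{n_0}$, halve intervals $I$ of length greater than $2^{-N}$ with $\nu_I>2c$ for as long as there are any. This produces a random grid $D'\subset D_N$. Apply Lemma \ref{path}(b) with $x=0$ at each halving, as in \eqref{step}, and apply Lemma \ref{path}(a) to $D_{n_0}$. We get
\[
TV^c(\tilde X,D')\le S^c(\tilde X,D_{n_0})+W+2\sum_{n\ge n_0}\sum_{I\in\mathcal D_n}\nu_I\1_{\{\nu_I>2c\}} .
\]
The norm of the right side is at most $2W+72W^22^{-n_0}/c\le146W$.

Let $a<b$ be consecutive points of $D'$ with a point of $D_N$ between them. Then $\nu_{[a,b]}\le2c$. Let $u$ be the first point of $D_N\cap(a,b]$ with $|\tilde X(u)-\tilde X(a)|>2c$, or $u=b$ if there is none. For $t\in[u,b]$ we have $|\tilde X(t)-\tilde X(u)|\le2c$, and hence $|\tilde X(t)-\tilde X(b)|\le4c$. Set $\rho=a$ on $D_N\cap[a,u)$ and $\rho=b$ on $D_N\cap[u,b]$, and let $\rho$ fix $D'$. Lemma \ref{path}(b) with $x=4c$ gives $TV^{9c}(X,T)=TV^{9c}(\tilde X,D_N)\le TV^c(\tilde X,D')$.
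\end{proof}

The second lemma turns a comparison of moments into a comparison of truncated moments. It adapts the Paley--Zygmund argument of \cite[Corollary 1.3]{LS}.

\begin{lema}\label{trunc}
Let $\mathcal F$ be a finite family of random variables satisfying \eqref{R1} for all $m\ge1$, and put $v(m)=\max_{Y\in\mathcal F}\|Y\|_m$. Let $j,r\ge1$ and $a\ge0$, and let $Z\ge0$ satisfy $\|Z\|_{rm}\le\Lambda^2(a+v(jm))$ for all $m\ge1$. Then for $K_0=24\Lambda^4$ and every $b>0$
\[
\|(Z-K_0b)_+\|_r\le K_0\Big[(a-b)_++\max_{Y\in\mathcal F}\|(|Y|-b)_+\|_j\Big].
\]
\end{lema}

\begin{proof}
Let $y=\max(a,v(j))$. The bracket is at least $y-b$. If $y\ge2b$, then $\|Z\|_r\le2\Lambda^2y\le4\Lambda^2(y-b)$ and we are done. Let $y<2b$. If $v(jm)<4b$ for all $m$, then $Z\le6\Lambda^2b$ a.s.\ and the left side vanishes. Otherwise, by continuity, there are $m\ge1$ and $Y\in\mathcal F$ with $v(jm)=\|Y\|_{jm}=4b$. The Paley--Zygmund inequality for $|Y|^{jm}$ gives
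\[
\PM(|Y|\ge2b)\ge(1-2^{-jm})^2\Lambda^{-2jm}\ge(2\Lambda)^{-2jm}.
\]
Thus $\|(|Y|-b)_+\|_j\ge b(2\Lambda)^{-2m}$. On the other hand $(Z-K_0b)_+\le K_0b\,(Z/(K_0b))^m$ and $\|Z\|_{rm}\le6\Lambda^2b$. Hence $\|(Z-K_0b)_+\|_r\le K_0b(2\Lambda)^{-2m}$.
\end{proof}

We first bound the expectation. Let $J$ be a finite subset of a closed interval $I$. Apply Lemma \ref{trunc} to the increments within $J$, with $Z=\osc_X(J)$, $a=\E Z$, $j=1$ and $r=2$. Its assumption follows from \eqref{R1} and \eqref{R2}. Letting $J$ increase to a dense set containing the endpoints of $I$, we obtain
\[
\|(\osc_X(I)-K_0c)_+\|_2\le K_0\Big[(\E\osc_X(I)-c)_++\sup_{s,t\in I}\E(|X(t)-X(s)|-c)_+\Big].
\]
The sum of the brackets over the intervals of a partition is at most $G(c)+w_1(c)$. Put $c_1=9K_0c$. By Lemma \ref{osc} with $k=1$,
\[
H:=\E\,TV^{c_1}(X)+\ell_k(c)\le146K_0\,\mathcal M_k(c).
\]

We now pass to the $k$-th moment. We may assume $0<H<\infty$. Fix a finite $T$, and let $V_n$ be the maximum of $|Y|$ over those $Y\in\mathcal F_n$ whose times lie in $T$. Then $V_n$ is nondecreasing in $n$ and
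\[
TV^x(X,T)=\sup_{n\ge1}(V_n-nx)_+ .
\]
In particular $\E V_n\le H+nc_1$. For $l\ge0$ put $n_l=2^l\lceil H/c_1\rceil$ and $b_l=2n_lc_1$. Then $b_l\ge\E V_{n_l}$ and $b_l\ge2^lH$. Lemma \ref{trunc} with $Z=V_{n_l}$, $a=\E Z$, $j=k$ and $r=2k$ gives $\|(V_{n_l}-K_0b_l)_+\|_{2k}\le K_0H$. Therefore
\[
\|(V_{n_l}-2K_0b_l)_+\|_k\le\frac{\|(V_{n_l}-K_0b_l)_+\|_{2k}^2}{K_0b_l}\le K_0H2^{-l}.
\]
Take $x=8K_0c_1$. If $n>n_0$, choose $l$ with $n\le n_l<2n$. Then $V_n-nx\le V_{n_l}-2K_0b_l$. If $1\le n\le n_0$, then $b_0\le2(H+c_1)$ gives
\[
V_n-nx\le V_{n_0}-x\le V_{n_0}-2K_0b_0+4K_0H .
\]
So $TV^x(X,T)\le4K_0H+\sum_{l\ge0}(V_{n_l}-2K_0b_l)_+$, and $\|TV^x(X,T)\|_k\le6K_0H$. Since $x=72K_0^2c$, the theorem follows.
\end{proof}

For a centred Gaussian process all three terms can be read from the covariance. Let $d_X(s,t)=\|X(t)-X(s)\|_2$ and $\sigma_n=\sup_{Y\in\mathcal F_n}\|Y\|_2$, and let $g$ be a standard normal variable. By the majorizing measure theorem \cite{Ta}, $\E\osc_X(I)$ is within universal factors of Talagrand's functional $\gamma_2(I,d_X)$. So, up to universal factors in the value and in $c$, the norm $\|TV^c(X)\|_k$ equals
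\begin{multline*}
\sup_\Pi\sum_i\big(\gamma_2([t_{i-1},t_i],d_X)-c\big)_+
+\sup_\Pi\sum_i\E\big(d_X(t_{i-1},t_i)|g|-c\big)_+\\
+\sup_{n\ge1}\big\|(\sigma_n|g|-nc)_+\big\|_k .
\end{multline*}
The same lemmas give a comparison principle whose assumption concerns single increments only.

\begin{coro}\label{comp}
Let $X$ be a centred Gaussian process, and let $X'$ satisfy $\|X'(t)-X'(s)\|_m\le\sqrt m\,d_X(s,t)$ for all $m\ge1$ and $s,t\in[0,1]$. Then for all $k\ge1$ and $c>0$
\[
\big\|TV^{L\sqrt k\,c}(X')\big\|_k\le L\sqrt k\;\E\,TV^c(X).
\]
\end{coro}

\begin{proof}
For a finite set $J$ and $m\ge1$, the generic chaining bound \cite[Theorem 3.2]{Di} and the majorizing measure theorem give
\[
\|\osc_{X'}(J)\|_m\le L\Big(\E\osc_X(J)+\sqrt m\max_{s,t\in J}d_X(s,t)\Big).
\]
Also $\sqrt m\,d_X(s,t)\le L\|X(t)-X(s)\|_m$. So Lemma \ref{trunc} applies to $Z=\osc_{X'}(J)/(L\sqrt k)$ and the increments of $X$ within $J$, with $a=\E\osc_X(J)$, $j=1$ and $r=2k$. Passing to intervals and summing as before, we get for every partition
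\[
\sum_i\big\|(\osc_{X'}([t_{i-1},t_i])-L\sqrt k\,c)_+\big\|_{2k}\le L\sqrt k\,(G(c)+w_1(c)),
\]
where $G$ and $w_1$ refer to $X$. Both are at most $\E\,TV^c(X)$. Now apply Lemma \ref{osc} to $X'$.
\end{proof}

If $X$ is fractional Brownian motion with Hurst index $q$, then $\E\,TV^c(X)\le Kc^{1-1/q}$ by Corollary \ref{cor1}, and Corollary \ref{comp} gives \eqref{old} for $X'$ with $p=1/2$. Thus the sub-Gaussian case of \eqref{old} extends from the distance $|t-s|^q$ to the canonical distance of any centred Gaussian process with c\`adl\`ag paths.

\end{document}
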